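# FAILURE OF GRADIENT DESCENT WITH ARBITRARY WEIGHTS AND STEP LENGTHS ON A SMOOTH QUASICONVEX BIOBJECTIVE PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiobjective gradient methods with line search yield Pareto stationary limits for quasiconvex objectives and weak Pareto optimal limits for pseudoconvex ones. We show that no choice of weights and step lengths closes this gap. In a space of large finite dimension, we construct two coercive, strictly quasiconvex $C^\infty$ functions with the same minimizer. From an open set of initial points, every sequence that moves along nonnegative combinations of the current negative gradients, and increases neither function, stays away from that minimizer. The same holds for Zhang–Hager nonmonotone descent with averaging parameters bounded away from one, the example depending on the bound. For monotone descent, no such example exists with a single objective or with real analytic objectives.

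**Keywords.** Multiobjective optimization; Gradient method; Quasiconvexity; Nonmonotone line search; Lower bound.

## 1. INTRODUCTION

A descent method for multiobjective optimization improves all objectives at once, without a scalarization fixed in advance. The basic examples are the steepest descent method [1] and the projected gradient method [2]. Without constraints, both move along a nonnegative combination of the negative gradients.

For quasiconvex objectives, Bello Cruz et al. [3] proved that the projected gradient method with the Armijo rule converges to a Pareto stationary point, provided that some feasible point dominates all iterates. Zhao, Jolaoso, Shehu and Yao [4, Theorem 4.3] obtained this conclusion for normalized, square summable trial steps. Related results appear in [5, 6]. To get a weak Pareto optimal limit, both [3] and [4, Corollary 4.1] assume pseudoconvexity.

There are reasons to hope that this assumption can be removed. In scalar optimization, normalized gradient steps without line search minimize quasiconvex functions [7, 8]. The method of [4] does stall on $F(x)=(x^3,x)$ when started at a small $x_0>0$, but one longer step cures this failure. One may also normalize each gradient separately [9], or use the nonmonotone rule of Zhang and Hager [10], as in [4, 11, 12]. This raises the question whether some choice of weights and step lengths always succeeds.

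Earlier counterexamples concern particular line searches or nonsmooth functions. Wolfe [13] showed that exact line search can lead to a nonoptimal point of a nonsmooth convex function. The result closest to ours is that of Asl and Overton [14], who gave a nonsmooth convex function on which all Armijo–Wolfe steps fail. Bolte and Pauwels [15] constructed a smooth convex function for which exact line search produces a nonconvergent sequence, although the values tend to the minimum. Smooth biobjective counterexamples for two conjugate gradient methods are given in [16].

In this paper, we answer the question negatively. We construct two coercive, strictly quasiconvex $C^\infty$ functions with a common minimizer. Both decrease strictly along every segment leading to that minimizer, so there are no plateaus and no other local solutions. Nevertheless, from an open set of initial points, *every* choice of nonnegative weights and step lengths that increases neither objective fails, even a choice made with complete knowledge of the problem. The construction also covers Zhang–Hager descent with any given bound $\theta_{\max}<1$ on the averaging parameters. If sufficient decrease with a given Armijo constant is required, one objective is enough. We know of no earlier example of this kind.

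As in the chain functions of complexity theory [17, Section 2.1.2], the gradient keeps bringing new coordinates into play. Here finitely many coordinates must be reused forever, and the two objectives take turns in keeping the iterates under control.

We also prove three complementary results. A single function of the above class can always be minimized by monotone gradient steps from a noncritical point. For nonconstant real analytic quasiconvex objectives, separate normalization of the gradients removes pseudoconvexity from [4, Corollary 4.1]. Finally, for one unconstrained quasiconvex objective, an infinite run of the method of [4] with plain averaging and trial steps $1/(k+1)$ attains values arbitrarily close to the infimum.

Section 2 collects the background. Section 3 describes the class of algorithms and the example. The main theorem is proved in Section 4 and the complementary results in Section 5. Section 6 concludes.

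## 2. PRELIMINARIES

We write $\mathbb B(w,r)$ for the closed Euclidean ball and $t_+=\max\{t,0\}$. For vectors, $\preceq$ and $\prec$ denote componentwise weak and strict inequality. Let $C\subseteq\mathbb R^n$ be closed and convex, and let $F=(f_1,\dots,f_m)^\top:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $J_F$. We consider
$$\min_{x\in C}F(x).\tag{2.1}$$
A point $\bar x\in C$ is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(\bar x)$. It is *Pareto stationary* if no $x\in C$ satisfies $J_F(\bar x)(x-\bar x)\prec0$. Except in Algorithm 5.1 and Theorem 5.1, we take $C=\mathbb R^n$.

A function $f$ is *quasiconvex* if its sublevel sets are convex. It is *strictly quasiconvex* if
$$f(tx+(1-t)x')<\max\{f(x),f(x')\}\qquad\text{for all }x\ne x',\ t\in(0,1).$$
A differentiable quasiconvex function satisfies (see [18])
$$f(x')\le f(x)\quad\Longrightarrow\quad\langle\nabla f(x),x'-x\rangle\le0.\tag{2.2}$$
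Suppose also that $\nabla f(x)\neq0$ and that $f\le f(x)$ on $\mathbb B(w,r)$. Put $\nu=\nabla f(x)/\|\nabla f(x)\|$. Taking $x'=w+r\nu$ in (2.2) gives
$$\langle\nu,x-w\rangle\ge r,\qquad \|x-t\nu-w\|^2\le\|x-w\|^2-rt\quad(0\le t\le r).\tag{2.3}$$

In Section 5 we use Sard's theorem [19], by which the critical values of a $C^\infty$ function $\mathbb R^n\to\mathbb R$ have measure zero, and the following fact.

**Proposition 2.1.** ([20, Theorem 1]) *Let $T\subseteq\mathbb R^n$ be nonempty, and let $\epsilon_k\ge0$ be summable. Suppose that $\|x_{k+1}-x\|^2\le\|x_k-x\|^2+\epsilon_k$ for all $x\in T$ and all $k$. Then $\{x_k\}$ is bounded, and it converges if it has an accumulation point in $T$.*

## 3. THE ALGORITHM AND THE EXAMPLE

The following scheme leaves the weights and step lengths entirely free.

**Algorithm 3.1.**

**Step 1** Fix $\theta_{\max}\in[0,1)$ and $x_0\in\mathbb R^n$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

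**Step 2** Select any $\alpha_k=(\alpha_k^1,\dots,\alpha_k^m)\succeq0$ such that
$$x_{k+1}=x_k-\sum_{i=1}^m\alpha_k^i\nabla f_i(x_k)\qquad\text{satisfies}\qquad F(x_{k+1})\preceq C_k.$$

**Step 3** Select any $\theta_k\in[0,\theta_{\max}]$ and put
$$Q_{k+1}=\theta_kQ_k+1,\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{F(x_{k+1})}{Q_{k+1}}.\tag{3.1}$$
Increase $k$ by one and return to Step 2.

With $\bar Q=1/(1-\theta_{\max})$, induction gives
$$1\le Q_k\le\bar Q,\qquad F(x_k)\preceq C_k,\qquad C_{k+1}\preceq C_k.\tag{3.2}$$

**Remark 3.1.** For $\theta_{\max}=0$, the only requirement is $F(x_{k+1})\preceq F(x_k)$. The scheme contains the unconstrained cases of [4, Algorithm 4.2] and of [4, Algorithm 3.1] with $\theta_{\max}<1$. It also contains their variants with arbitrary positive rescalings of the individual gradients and arbitrary trial steps.

We now define the example. Fix $\theta_{\max}\in[0,1)$ and $\sigma\in(0,1)$. Let $N$ be the least even integer with $N\ge10^6(1+\ln(\bar Q/\sigma))$, and put
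$$\mu=\frac{\sigma}{10^6N^2\bar Q},\qquad\omega=\frac1{10\mu},\qquad L=\sqrt{\frac{\omega N}{1000}}.$$
Since $16000\ln(\bar Q/\sigma)\le0.016N$ and $16000(21+2\ln N)\le0.8N$, we have
$$N\ge16000\,\big(7+\ln(1/\mu)\big).\tag{3.3}$$
Choose $W\ge1$ so large that
$$We^{-W/20}\le\mu^2/200,\tag{3.4}$$
and put $M=LW/\mu$.

Let $b:\mathbb R\to[0,1]$ be an $N$-periodic $C^\infty$ function with $|b'|\le1$, such that $b=1$ on $[-1,2]$ and $b=0$ on $[4,N-3]$. For $u>0$ and $j=1,\dots,N$, define
$$\psi(u)=\int_0^ue^{-1/r}\,dr,\qquad\psi_j(u)=\int_0^u\exp\Big(-\frac1r+2\mu\,b\Big(\frac\omega r-j\Big)\Big)dr,$$
and extend these functions by zero to $u\le0$. They are of class $C^\infty$. Both integrands increase with $r$, because $2\mu\omega|b'|\le1/5$. Hence $\psi$ and $\psi_j$ are convex, and they are strictly increasing on $[0,\infty)$. Moreover, $\psi\le\psi_j\le e^{2\mu}\psi$.

Let $n=N+1$, write $x=(s,y_1,\dots,y_N)$, and put $p(x)=s+\|x\|^4$. Define
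$$G_j=\psi(p+Ly_j)+\psi_j(p-Ly_j)+e^{-W/10}\psi(p+My_j).$$
Let $\mathcal U$ be the family of the $3N$ strictly convex functions $p\pm Ly_j$ and $p+My_j$. Put
$$K=\{x:u(x)\le0\text{ for all }u\in\mathcal U\},\qquad B(x)=\kappa\prod_{u\in\mathcal U}\psi'(-u(x)).$$
The set $K$ is compact and convex, and it lies in $\{s\le0\}$. All $u\in\mathcal U$ are negative at $(-1/2,0,\dots,0)$. Thus $\operatorname{int}K\ne\emptyset$, and $B$ is positive exactly on $\operatorname{int}K$. We choose $\kappa>0$ so that $\max B=1$.

Finally, let $I_1=\{1,\dots,N/2\}$ and $I_2=\{N/2+1,\dots,N\}$. Put $w_{ij}=2$ for $j\in I_i$ and $w_{ij}=1$ otherwise. The two objectives are
$$f_i=\sum_{j=1}^Nw_{ij}G_j-B,\qquad i=1,2.\tag{3.5}$$

**Lemma 3.1.** *The functions $f_1,f_2$ are $C^\infty$, coercive and strictly quasiconvex. They have the same unique minimizer $z$, and $f_1(z)=f_2(z)=-1$.*

*Proof.* Smoothness is clear. Convexity of $\psi$ gives $G_j\ge2\psi(p)$, which implies coercivity. The function $f_i$ is positive outside $K$ and equals $-B$ on $K$.

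Let $x''$ lie strictly between distinct points $x$ and $x'$, and let $c=\max\{f_i(x),f_i(x')\}$. We show that $f_i(x'')<c$.

- If $c<0$, this follows from the strict concavity of $\ln B=\ln\kappa+\sum_u1/u$ on $\operatorname{int}K$.
- If $c=0$, strict convexity of the functions $u$ gives $x''\in\operatorname{int}K$.
- If $c>0$, we may assume that $u(x'')>0$ for some $u\in\mathcal U$. The corresponding term of the convex function $\sum_jw_{ij}G_j=(f_i)_+$ then satisfies the convexity inequality strictly.

Both functions are minimized at the maximizer $z$ of $B$. $\square$

The iterates will stay in the half-space $s>0$, where $B=0$. There we use the coordinates
$$\tau=\frac\omega s,\qquad X_j=\frac{Ly_j}{\mu s^2}.$$
The variable $\tau$ serves as a clock. The first two terms of $G_j$ pull $X_j$ towards $0$, except during a short part of each period of the clock, when they push it towards $1$. The third term is a barrier at $X_j=1/10$, and a long step runs into one of these barriers.

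For $s>0$, define
$$E_j=\frac{G_j}{\psi(s)}-2\ge0,\qquad V_i=\sum_jw_{ij}E_j,\qquad\text{so that}\quad f_i=(3N+V_i)\psi(s).\tag{3.6}$$
Put also $b_j=b(\tau-j+X_j/10)$, $D_j=e^{W(X_j-1/10)}$, and
$$A_j=e^{\mu X_j}+e^{2\mu b_j-\mu X_j}+D_j,\qquad R_j=\frac{e^{\mu X_j}-e^{2\mu b_j-\mu X_j}}{2\mu}+\frac{WD_j}{2\mu^2}.$$

In this section, $o(1)$ and $O(\cdot)$ refer to $s\to0^+$, with all parameters fixed and uniformly for bounded $(X_1,\dots,X_N)$. We have $p=s+O(s^4)$ and $\nabla p=(1,0,\dots,0)+O(s^3)$. For bounded $a$,
$$\frac1{p+as^2}=\frac1s-a+O(s).$$
Also, $(s^2e^{-1/s})'=(1+2s)e^{-1/s}$ shows that
$$\psi(s)\le s^2e^{-1/s}\le(1+2s)\psi(s).\tag{3.7}$$
In particular, $\psi(p+as^2)/\psi(s)=e^a+o(1)$. Since $Ly_j=\mu X_js^2$ and $My_j=WX_js^2$, differentiation yields
$$\begin{aligned}\partial_sG_j&=e^{-1/s}\big(A_j+o(1)\big),\\ \partial_{y_j}G_j&=2L\mu\,e^{-1/s}\big(R_j+o(1)\big),\\ \partial_{y_l}G_j&=e^{-1/s}\,o(1)\qquad(l\ne j).\end{aligned}\tag{3.8}$$

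For $s_*>0$, let
$$\Omega=\Big\{x:0<s<s_*,\ \sum_jE_j\le\tfrac12\Big\},\qquad U=\Big\{x:0<s<s_*,\ \max_j|X_j|<\tfrac1{100}\Big\}.$$
The set $U$ is nonempty and open.

**Lemma 3.2.** *The following statements hold if $s_*$ is small enough.*

(i) *On $\Omega$, we have $-1/\mu\le X_j\le1/10$ and $A_j\ge2$ for all $j$, and $\sum_jA_j\le2N+1$.*

(ii) *If $x\in\Omega\cup U$ and $|X_j|\le1/20$, then $E_j\le8\mu$.*

(iii) *If $0<s'\le s<s_*$, $\Delta:=\omega/s'-\omega/s\le2N$ and $\rho\le1$, then*
$$(3N+\rho)\psi(s)\le(3N+\rho+37N\mu\Delta)\psi(s').$$

(iv) *If $x\in\Omega$ and $V_1(x)\ge1/3$, then $\|\nabla f_1(x)\|^2\ge L^2e^{-2/s}/(2N)$.*

*Proof.* (i) If $X_j\le-1/\mu$, monotonicity and convexity of $\psi$ give
$$E_j\ge\frac{\psi(s+s^2)+\psi(s-s^2)}{\psi(s)}-2.$$
The right side tends to $2\cosh1-2>1$. If $X_j\ge1/10$, then $E_j\ge e^{-W/10}\psi(s+Ws^2/10)/\psi(s)$, and this bound tends to $1$. For small $s_*$, neither case occurs in $\Omega$.

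On $\Omega\cup U$ we therefore have $e^{-\mu X_j}(e^{2\mu}-1)\le6\mu$. With $H_j=2\cosh(\mu X_j)-2+D_j$, it follows that
$$|E_j-H_j|\le7\mu,\qquad0\le A_j-2-H_j\le6\mu,\qquad\Big|2\mu R_j-2\sinh(\mu X_j)-\frac{WD_j}\mu\Big|\le6\mu.\tag{3.9}$$
Hence $A_j\ge2$, and $\sum_jA_j\le2N+\frac12+13N\mu\le2N+1$ on $\Omega$.

(ii) By (3.4), $|X_j|\le1/20$ implies $H_j\le\mu$. Now apply (3.9).

(iii) By (3.7), we have $-\frac d{d\tau}\ln\psi(\omega/\tau)\le(1+2s)/\omega\le11\mu$. Thus $1\le\psi(s)/\psi(s')\le e^{11\mu\Delta}\le1+12\mu\Delta$. It remains to note that $12(3N+1)\le37N$.

(iv) Since $\sum_jw_{1j}=3N/2$, some $j$ has $E_j\ge2/(9N)$, and so $H_j\ge1/(5N)$. If $X_j\ge1/20$, then $D_j\ge1/(6N)$, and (3.9) gives $2\mu R_j\ge1$. Otherwise, $WD_j/\mu\le\mu$ by (3.4), and $2\cosh(\mu X_j)-2\ge1/(6N)$. Since $\sinh^2t\ge2\cosh t-2$, we then have
$$|2\mu R_j|\ge\sqrt{2/(3N)}-7\mu\ge0.8/\sqrt N.$$
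In both cases, the claim follows from (3.8). $\square$

Consider a step $x'=x-\alpha^1\nabla f_1(x)-\alpha^2\nabla f_2(x)$ with $x\in\Omega$ and $\alpha^1,\alpha^2\ge0$. Put
$$h_j=2L^2s^{-2}e^{-1/s}(\alpha^1w_{1j}+\alpha^2w_{2j}),\qquad h=\max_jh_j.$$
We call $h$ the *size* of the step. All $h_j$ lie in $[h/2,h]$, and at least half of them equal $h$. Primes will indicate quantities evaluated at $x'$. Define
$$\xi_j=\big(X_j-\tfrac1{100}\big)_+,\qquad\zeta_j=\big(-X_j-\tfrac1{100}\big)_+.$$

**Lemma 3.3.** *If $s_*$ is small enough, every step of size $h\le1/2$ from a point of $\Omega$ has the following properties.*

(i) *We have $0<s'\le s$, and $\Delta:=\tau'-\tau$ lies in $[500h,2000h]$.*

(ii) *We have $\xi_j'\le e^{-\Delta/4000}\xi_j+3\Delta/1000$. The last term can be omitted if $\tau-j\in[5,N-4]+N\mathbb Z$.*

(iii) *If $X_j\le1/20$, then $\zeta_j'\le e^{-\Delta/4000}\zeta_j$.*

(iv) *If $h=1/2$, and some $j$ satisfies $|X_j|\le1/20$ and $\tau-j\in[0,1]+N\mathbb Z$, then $x'\notin\Omega$.*

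*Proof.* By (3.8),
$$s-s'=\frac{s^2}{2L^2}\Big(\sum_jh_jA_j+o(1)h\Big).$$
Thus $s/s'=1+O(sh)$, and
$$\Delta=\frac{500}N\sum_jh_jA_j+o(1)h,\qquad X_j'=X_j-h_jR_j+o(1)h.\tag{3.10}$$
Lemma 3.2(i) gives $\frac32Nh\le\sum_jh_jA_j\le(2N+1)h$, which proves (i).

The first term of $R_j$ equals $\mu^{-1}e^{\mu b_j}\sinh(\mu(X_j-b_j))$. Here $|\mu(X_j-b_j)|\le1+\mu$, and $\sinh1<1.18$. Therefore
$$h_jR_j=g_j(X_j-b_j)+h_j\frac{WD_j}{2\mu^2}\qquad\text{for some }g_j\in\Big[\frac h2,\frac{6h}5\Big].$$
In particular, $g_j\le3/5$ and $\Delta/4000\le g_j\le3\Delta/1000$. Take $s_*$ so small that the last error term in (3.10) has absolute value at most $h/400$. Then
$$X_j'\le(1-g_j)X_j+g_j\big(b_j+\tfrac1{100}\big).\tag{3.11}$$
If $X_j\le1/20$, then $WD_j/(2\mu^2)\le1/400$ by (3.4), and so
$$X_j'\ge(1-g_j)X_j+g_j\big(b_j-\tfrac1{100}\big).\tag{3.12}$$

Inequality (3.11) gives $\xi_j'\le(1-g_j)\xi_j+g_jb_j$, which is the first claim of (ii). Suppose that $\tau-j\in[5,N-4]+N\mathbb Z$. If $X_j\ge-10$, then $b_j=0$. If $X_j<-10$, then (3.11) gives $X_j'<0$, so $\xi_j'=0$. This completes (ii).

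Inequality (3.12) gives (iii). In the situation of (iv), we have $b_j=1$ and $g_j\ge1/4$. Hence $X_j'\ge-0.05+0.99/4>1/10$, and $x'\notin\Omega$ by Lemma 3.2(i). $\square$

We fix $s_*$ so that both lemmas hold. The last result of this section says that each coordinate returns close to zero before it is needed again, whatever steps are taken.

**Proposition 3.1.** *Let $x_0\in U$, and let $x_0,\dots,x_k\in\Omega$ be joined by steps of size at most $1/2$. Write $\tau_l=\tau(x_l)$. If*
$$\tau_k-j\in[N/4,N+1]+N\mathbb Z,$$
*then $|X_j(x_k)|\le1/20$.*

*Proof.* Let $a_k\in[N/4,N+1]$ be congruent to $\tau_k-j$ modulo $N$, and put $a_l=a_k-(\tau_k-\tau_l)$ for $l\le k$. The increments of $\{a_l\}$ lie in $[0,1000]$. Let $l_0$ be the least index with $a_{l_0}\ge5$.

For $l_0\le l<k$, the last term in Lemma 3.3(ii) is needed only when $a_l>N-4$. The increments of these steps sum to at most $5$. Consequently,
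$$\xi_j(x_l)\le e^{-(a_l-a_{l_0})/4000}\xi_j(x_{l_0})+0.015\qquad(l_0\le l\le k).\tag{3.13}$$

Suppose that $l_0=0$. Since $\xi_j(x_0)=\zeta_j(x_0)=0$, (3.13) gives $X_j(x_l)\le0.025$ for all $l\le k$. Lemma 3.3(iii) then gives $\zeta_j(x_k)=0$, as required.

Suppose that $l_0>0$. Then $a_{l_0}\le1005$ and $\xi_j(x_{l_0})\le0.09$. Let $l_1$ be the least index with $a_{l_1}\ge10^4$, so that $a_{l_1}\le11000$. For $l_1\le l\le k$, (3.13) gives $\xi_j(x_l)\le0.09e^{-2}+0.015<0.04$, that is, $X_j(x_l)<1/20$. By Lemma 3.2(i), Lemma 3.3(iii) and (3.3),
$$\zeta_j(x_k)\le\mu^{-1}e^{-(N/4-11000)/4000}\le e^{-4}<0.04.$$
Hence $|X_j(x_k)|\le1/20$. $\square$

## 4. CONVERGENCE ANALYSIS

We can now prove the main result.

**Theorem 4.1.** *Let $\theta_{\max}\in[0,1)$ and $\sigma\in(0,1)$. There exist a dimension*
$$n\le10^6\Big(2+\ln\frac1{\sigma(1-\theta_{\max})}\Big),$$
*a nonempty open set $U\subseteq\mathbb R^n$, and coercive, strictly quasiconvex functions $f_1,f_2\in C^\infty(\mathbb R^n)$ with a common minimizer $z$ and $f_1(z)=f_2(z)=-1$, such that the following hold.*

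(i) *Every sequence generated by Algorithm 3.1 for $F=(f_1,f_2)^\top$ from $x_0\in U$ satisfies $F(x_k)\succ0$ for all $k$.*

(ii) *Let $\{x_k\}$ be generated by Algorithm 3.1 for the single objective $f_1$ from $x_0\in U$, and suppose that every step satisfies*
$$f_1(x_{k+1})\le C_k-\sigma\alpha_k\|\nabla f_1(x_k)\|^2.\tag{4.1}$$
*Then $f_1(x_k)>0$ for all $k$.*

*In both cases, $\{x_k\}$ converges to a point that is not weak Pareto optimal.*

*Proof.* Take the functions (3.5) and the set $U$ of Section 3. By Lemma 3.1, only the claims about the iterates remain. Below, $i$ ranges over $\{1,2\}$ in case (i), and $i=1$ in case (ii). Let $s_k$ be the first coordinate of $x_k$ and $C_k^i$ the $i$th component of $C_k$. Put
$$\varepsilon=\frac1{12\bar Q},\qquad\rho_k^i=\frac{C_k^i}{\psi(s_k)}-3N.$$
Since $74N^2\mu\le\varepsilon$, the term $37N\mu\Delta$ in Lemma 3.2(iii) is at most $\varepsilon$.

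We prove the following statement by induction on $k$.

$(\mathrm H_k)$ *The first $k$ steps have size less than $1/2$, and for all $l\le k$ and all $i$ we have $0<s_l<s_*$ and $\rho_l^i\le\frac12-\varepsilon$.*

Lemma 3.2(ii) gives $\rho_0^i=V_i(x_0)\le12N\mu\le\varepsilon$, so $(\mathrm H_0)$ holds. Assume $(\mathrm H_k)$. By (3.2) and (3.6), we have $V_i(x_l)\le\rho_l^i\le1/2$. Hence $x_0,\dots,x_k\in\Omega$.

First, we bound the size of the next step. Suppose that it is at least $1/2$. Let $x'\in[x_k,x_{k+1}]$ be the point obtained by shortening the step to size exactly $1/2$. Both $f_1(x_k)$ and $f_1(x_{k+1})$ are at most $C_k^1$. Quasiconvexity, Lemma 3.3(i) and Lemma 3.2(iii) give
$$f_1(x')\le C_k^1\le\big(3N+\tfrac12\big)\psi(s').$$
Thus $x'\in\Omega$. Choose $j$ with $\tau_k-j\in[0,1]+N\mathbb Z$. Proposition 3.1 gives $|X_j(x_k)|\le1/20$, and this contradicts Lemma 3.3(iv). So the step has size $h<1/2$. In particular, $0<s_{k+1}\le s_k$ and $\tau_{k+1}-\tau_k\le1000$.

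Next, fix $i$. We claim that $\rho_{k+1}^i\le\frac12-\varepsilon$ whenever there is an index $l\le k$ with
$$V_i(x_l)\le\tfrac13\qquad\text{and}\qquad\tau_{k+1}-\tau_l\le2N.\tag{4.2}$$
If $l\ge1$, then $C_{l-1}^i\le(3N+\frac12)\psi(s_l)$ by $(\mathrm H_k)$ and Lemma 3.2(iii). Hence (3.1) gives
$$\rho_l^i\le\frac12-\frac1{6Q_l}\le\frac12-2\varepsilon.$$
The bound $\rho_l^i\le\frac12-2\varepsilon$ also holds for $l=0$, because $\rho_0^i\le\varepsilon\le1/12$. Since $C_{k+1}^i\le C_l^i$, Lemma 3.2(iii) proves the claim.

*Case (i).* We show that an index satisfying (4.2) always exists. If $\tau_{k+1}-\tau_0\le2N$, take $l=0$. Otherwise, the interval $[\tau_{k+1}-2N,\tau_k]$ lies in $[\tau_0,\tau_k]$ and has length at least $5N/4$. The clock advances by at most $1000<N/4$ per step. So this interval contains some $\tau_l$ with $l\le k$ and
$$\tau_l\in[3N/4,N]+N\mathbb Z\ \text{ if }i=1,\qquad\tau_l\in[N/4,N/2]+N\mathbb Z\ \text{ if }i=2.$$
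For every $j\in I_i$ we then have $\tau_l-j\in[N/4,N]+N\mathbb Z$. Proposition 3.1 and Lemma 3.2(ii) give $E_j(x_l)\le8\mu$ for these $j$. The remaining indices have weight $1$ in $V_i$ and weight $2$ in $V_{3-i}$. Therefore
$$V_i(x_l)\le8N\mu+\tfrac12V_{3-i}(x_l)\le8N\mu+\tfrac14\le\tfrac13,$$
which is (4.2). This is the only place where descent in both objectives is used.

*Case (ii).* If $V_1(x_k)\le1/3$, then (4.2) holds with $l=k$. Otherwise, Lemma 3.2(iv) applies. Here $h=4L^2s_k^{-2}e^{-1/s_k}\alpha_k$, so (3.7) yields
$$\alpha_k\|\nabla f_1(x_k)\|^2\ge\frac{h\,\psi(s_k)}{8N}.$$
By (4.1) and (3.1), we get $C_{k+1}\le C_k-\sigma h\psi(s_k)/(8N\bar Q)$. Lemma 3.2(iii), with $\Delta\le2000h$, now gives
$$\rho_{k+1}^1\le\rho_k^1-\frac{\sigma h}{8N\bar Q}+74000N\mu h\le\rho_k^1.$$

This completes the induction. Hence all $x_k$ lie in $\Omega$, and $f_i(x_k)\ge3N\psi(s_k)>0$.

Finally, by (3.8) and Lemma 3.2(i), the ratios $\|\nabla G_j\|/\partial_sG_j$ are positive and bounded on $\Omega$ when $s_*$ is small. Thus $\|x_{k+1}-x_k\|$ is at most a constant times $s_k-s_{k+1}$, and $\{x_k\}$ converges. Its limit $\bar x$ satisfies $f_i(\bar x)\ge0>f_i(z)$ for every $i$. $\square$

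**Remark 4.1.** Repeating $f_2$ extends part (i) to every $m\ge2$. By Remark 3.1, pseudoconvexity in [4, Corollary 4.1] cannot be replaced by strict quasiconvexity, smoothness and coercivity. This remains so for all trial steps and all scalings of the gradients, and also for the nonmonotone search with $\theta_{\max}<1$.

## 5. SHARPNESS OF THE EXAMPLE

We first show that two objectives are necessary in Theorem 4.1(i). Equivalently, (4.1) cannot be dropped from part (ii).

**Proposition 5.1.** *Let $f\in C^\infty(\mathbb R^n)$ be coercive and strictly quasiconvex, with minimizer $z$, and let $\nabla f(x_0)\ne0$. Then there are $\alpha_k\ge0$ such that $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$ satisfies $f(x_{k+1})\le f(x_k)$ for all $k$, and $x_k\to z$.*

*Proof.* Call $x$ *regular* if $f(x)$ is not a critical value. Let $\nabla f(x)\ne0$ and $\nu=\nabla f(x)/\|\nabla f(x)\|$. The set of $t\ge0$ with $f(x-t\nu)\le f(x)$ is an interval $[0,t(x)]$ with $0<t(x)<\infty$, and $f(x-t(x)\nu)=f(x)$. Since $f$ is constant on no segment, Sard's theorem shows that the values of $t$ leading to regular points are dense in this interval. In particular, the first step can be made to a regular point.

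Fix $c>f(z)$, and choose $r>0$ with $f\le c$ on $\mathbb B(z,r)$. At a regular point $x$ with $f(x)>c$, proceed as follows. If $t(x)\ge r$, take a step of length $t\in[r/2,r]$ to a regular point. If $t(x)<r$, take $t=t(x)$, which keeps the same regular value. By (2.3), each step lowers $\|x-z\|^2$ by at least $rt$.

Suppose that this process never ends. Then only finitely many steps are of the first kind, so the iterates eventually stay on one compact level set on which $\nabla f\ne0$. By uniform continuity of $\nabla f$ near that set, $t(x)$ has a positive lower bound on it. This is a contradiction. Hence a regular point with $f\le c$ is reached in finitely many steps.

Repeating the process with $c\downarrow f(z)$ gives $f(x_k)\to f(z)$, and so $x_k\to z$. $\square$

Thus, from any point of $U$, each of the functions (3.5) can be minimized by gradient steps that are monotone for that function. Their common minimizer cannot be approached by gradient steps that are monotone for both.

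Next, we show that $C^\infty$ cannot be replaced by real analytic in Theorem 4.1(i). Call a $C^\infty$ function *flat* at a point if all its derivatives of positive order vanish there. A nonconstant real analytic function on $\mathbb R^n$ is nowhere flat. The following method modifies [4, Algorithm 4.2] by normalizing the gradients separately, as in [9], and by allowing the accepted step to be shortened by up to one half.

**Algorithm 5.1.**

**Step 1** Fix $\sigma\in(0,1)$, $x_0\in C$, and $\beta_k>0$ with $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$. Put $k=0$.

**Step 2** Stop if some $\nabla f_i(x_k)$ vanishes. Otherwise, put $\nu_i^k=\nabla f_i(x_k)/\|\nabla f_i(x_k)\|$ and
$$v_k=\operatorname*{argmin}_{v\in C-x_k}\Big\{\beta_k\max_i\langle\nu_i^k,v\rangle+\tfrac12\|v\|^2\Big\}.\tag{5.1}$$
Stop if $v_k=0$.

**Step 3** Let $\hat\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
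$$F(x_k+\gamma v_k)\preceq F(x_k)+\sigma\gamma J_F(x_k)v_k.\tag{5.2}$$
Select any $\gamma_k\in[\hat\gamma_k/2,\hat\gamma_k]$ and put $x_{k+1}=x_k+\gamma_kv_k$. Increase $k$ by one and return to Step 2.

If $v_k\ne0$, comparison with $v=0$ in (5.1) gives $J_F(x_k)v_k\prec0$. So $\hat\gamma_k$ exists. For quasiconvex objectives, we also have $F(x_{k+1})\preceq F(x_k)$.

The first part of the next lemma is related to the description of quasiconvex polynomials of odd degree in [21]. We give a direct proof.

**Lemma 5.1.** *Let $f\in C^\infty(\mathbb R^n)$ be quasiconvex. Suppose that $f$ is not flat at $\bar x$ and that $\bar x$ does not minimize $f$. Let $P$ be the first nonzero homogeneous term in the Taylor expansion of $f(\bar x+\cdot)-f(\bar x)$.*

(i) *The degree $d$ of $P$ is odd, and there is a unit vector $\bar\nu$ such that $P(u)$ has the sign of $\langle\bar\nu,u\rangle$ for every $u$.*

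(ii) *If $x_k\to\bar x$, $f(x_k)\ge f(\bar x)$ and $\nabla f(x_k)\ne0$, then $\nabla f(x_k)/\|\nabla f(x_k)\|\to\bar\nu$.*

*Proof.* (i) The polynomial $P(u)=\lim_{\lambda\downarrow0}\lambda^{-d}(f(\bar x+\lambda u)-f(\bar x))$ is quasiconvex, being a pointwise limit of quasiconvex functions. It is nonpositive on the nonempty open set $\{u:f(\bar x+u)<f(\bar x)\}$. Hence $P(u)<0$ for some $u$. If $d$ were even, we would get $0=P(0)\le\max\{P(u),P(-u)\}<0$. So $d$ is odd.

The sets $\{P<0\}$ and $\{P>0\}=-\{P<0\}$ are disjoint open convex cones. They lie on opposite sides of a hyperplane through the origin. Their union is dense, so they are exactly the two open half-spaces.

(ii) Let $\nu$ be an accumulation point of the normalized gradients. If $\langle\bar\nu,u\rangle<0$, then $f(\bar x+\lambda u)<f(\bar x)$ for some $\lambda>0$. Passing to the limit in (2.2) gives $\langle\nu,u\rangle\le0$. As this holds for all such $u$, we have $\nu=\bar\nu$. $\square$

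**Theorem 5.1.** *Let $f_1,\dots,f_m\in C^\infty(\mathbb R^n)$ be quasiconvex, and suppose that none of them is flat at any point of $C$. Suppose that Algorithm 5.1 generates an infinite sequence and that*
$$T:=\{x\in C:F(x)\preceq F(x_k)\text{ for all }k\}\ne\emptyset.$$
*Then $\{x_k\}$ converges to a weak Pareto optimal point of (2.1).*

*Proof.* Convergence follows from the quasi-Fejér argument of [3, 4]. By the optimality condition for (5.1), $x_k+v_k$ is the projection onto $C$ of $x_k-\beta_ku_k$, for some convex combination $u_k$ of the $\nu_i^k$. Hence $\|v_k\|\le\beta_k$. For $x\in T$, (2.2) gives
$$\|x_k+v_k-x\|^2\le\|x_k-x\|^2+\beta_k^2.$$
By convexity, the same bound holds with $x_{k+1}$ in place of $x_k+v_k$. All accumulation points belong to $T$ by monotonicity. So Proposition 2.1 gives $x_k\to\bar x\in T$.

Suppose that $F(w)\prec F(\bar x)$ for some $w\in C$. By (2.3), there is $r>0$ with $\langle\nu_i^k,w-x_k\rangle\le-r$ for all $i$ and $k$. Let $R=\sup_k\|w-x_k\|$ and $c=r^2/(4R^2)$. For large $k$, the vector $r\beta_kR^{-2}(w-x_k)$ is feasible in (5.1). Comparison with it gives
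$$\langle\nu_i^k,v_k\rangle\le-2c\beta_k\qquad(i=1,\dots,m).\tag{5.3}$$

Let $P_i$, $d_i$ and $\bar\nu_i$ be given by Lemma 5.1 for $f_i$ at $\bar x$. There is $\delta>0$ such that $P_i\le-\delta$ on the compact set
$$S_i=\{u:\|u\|\le1,\ \langle\bar\nu_i,u\rangle\le-c\}$$
for every $i$. Since $\nu_i^k\to\bar\nu_i$, (5.3) shows that $v_k/\beta_k\in S_i$ for large $k$. Summing the steps, we find that $r_k:=\sum_{l\ge k}\gamma_l\beta_l$ is finite and that $(\bar x-x_k)/r_k\in S_i$. Euler's identity for $P_i$ then gives
$$\Big\langle\nabla f_i(x_k),\frac{x_k-\bar x}{r_k}\Big\rangle=r_k^{d_i-1}\Big(d_iP_i\Big(\frac{x_k-\bar x}{r_k}\Big)+o(1)\Big).$$
Hence, for large $k$,
$$\|\nabla f_i(x_k)\|\ge\tfrac12\delta r_k^{d_i-1}.\tag{5.4}$$

Since $\sum\gamma_k\beta_k<\infty=\sum\beta_k$, there is a subsequence along which $\hat\gamma_k\to0$. After a further extraction, either $\beta_k/r_k$ is bounded along it or $\beta_k/r_k\to\infty$.

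In the first case, let $\gamma=2\hat\gamma_k$, so that $\gamma\beta_k=o(r_k)$. The Hessian of $f_i$ is $O(r_k^{d_i-2})$ on $\mathbb B(\bar x,2r_k)$. By (5.3) and (5.4),
$$f_i(x_k+\gamma v_k)-f_i(x_k)-\sigma\gamma\langle\nabla f_i(x_k),v_k\rangle\le-(1-\sigma)c\delta\gamma\beta_kr_k^{d_i-1}+O\big(r_k^{d_i-2}\gamma^2\beta_k^2\big).$$
The right side is eventually negative for every $i$. This contradicts the maximality of $\hat\gamma_k$.

In the second case, we show that $\gamma=1$ eventually satisfies (5.2), which is again a contradiction. If $d_i=1$, the $i$th inequality follows from (5.3) and $\nabla f_i(\bar x)\ne0$, since the Taylor remainder is $O(\beta_k^2)$. If $d_i>1$, then
$$f_i(x_k+v_k)-f_i(x_k)\le f_i(x_k+v_k)-f_i(\bar x)\le\beta_k^{d_i}\big(-\delta+o(1)\big),$$
whereas $\langle\nabla f_i(x_k),v_k\rangle=O(r_k^{d_i-1}\beta_k)=o(\beta_k^{d_i})$. So the $i$th inequality holds in this case too. $\square$

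**Corollary 5.1.** *Let $f_1,\dots,f_m$ be coercive, quasiconvex and real analytic on $\mathbb R^n$. Suppose that no $\nabla f_i(x_0)$ vanishes, which holds for a dense open set of points $x_0$. Then Algorithm 3.1 with $\theta_{\max}=0$ has a run from $x_0$ that converges to a weak Pareto optimal point.*

*Proof.* For $C=\mathbb R^n$, the steps of Algorithm 5.1 are admissible in Algorithm 3.1. If no gradient vanishes at $x_k$, analyticity shows that the gradients have only finitely many zeros on $[x_k,x_k+v_k]$. Choose $\gamma_k$ to avoid them.

If some $v_k$ is zero, a convex combination of the $\nu_i^k$ vanishes. Then $x_k$ is weak Pareto optimal by (2.3), and we continue with zero steps. Otherwise, the sequence is infinite and $T\ne\emptyset$ by coercivity, so Theorem 5.1 applies. $\square$

Finally, the restriction $\theta_{\max}<1$ is necessary in Theorem 4.1(ii). Consider [4, Algorithm 3.1] with $m=1$, $C=\mathbb R^n$, $\theta_k\equiv1$ and $\beta_k=1/(k+1)$. Here $C_k$ is the mean of $f(x_0),\dots,f(x_k)$, and $x_{k+1}=x_k-t_k\nu_k$ with $\nu_k=\nabla f(x_k)/\|\nabla f(x_k)\|$. The step $t_k$ is the largest $t\in\{\beta_k,\beta_k/2,\dots\}$ such that
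$$f(x_k-t\nu_k)\le C_k-\sigma t\|\nabla f(x_k)\|.\tag{5.5}$$

**Proposition 5.2.** *Let $f\in C^1(\mathbb R^n)$ be quasiconvex. If this method never meets a zero of $\nabla f$, then $\inf_kf(x_k)=\inf f$.*

*Proof.* Suppose not. Then $f\le\inf_kf(x_k)$ on some ball $\mathbb B(w,r)$. By (2.3), $r_k:=\sum_{l\ge k}t_l$ is finite, and $x_k$ tends to some $\bar x$. We have $x_k-\bar x=\sum_{l\ge k}t_l\nu_l$, and $\langle\nu_l,\bar x-w\rangle\ge r/2$ for large $l$. Hence $\|x_k-\bar x\|\ge cr_k$ for some $c>0$ and all large $k$.

Let $S=\{x:f(x)<f(\bar x)\}$. By (2.2), all accumulation points of $\{\nu_l\}$ lie in the polar cone of $S-\bar x$. So the distance from $\nu_l$ to that cone tends to zero. For $x_k\in S$, this gives
$$\|x_k-\bar x\|^2=\sum_{l\ge k}t_l\langle\nu_l,x_k-\bar x\rangle\le o(1)\,r_k\|x_k-\bar x\|,$$
which is impossible for large $k$. Thus $f(x_k)\ge f(\bar x)$ eventually.

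The numbers $c_k=C_k-f(\bar x)$ decrease strictly to zero. The sequence $(k+1)c_k=\sum_{l\le k}(f(x_l)-f(\bar x))$ is therefore positive and eventually nondecreasing. We obtain a contradiction by showing that $c_k=o(1/k)$.

Let $\mathcal A=\{l\ge1:t_l=\beta_l\}$, so that $\sum_{l\in\mathcal A}1/l<\infty$. For large $l\in\mathcal A$, we have $C_l-f(x_l)\le c_l$. For $l\notin\mathcal A$, the test (5.5) fails at $t=\beta_l$, while
$$f(x_l-\beta_l\nu_l)=f(x_l)-\beta_l\|\nabla f(x_l)\|+o(\beta_l).$$
Hence $C_l-f(x_l)=o(1/l)$ for these $l$. Since $c_{l-1}-c_l=(C_l-f(x_l))/l$, summation over $l>k$ yields
$$c_k\le c_k\sum_{l\in\mathcal A,\ l>k}\frac1l+o(1/k).$$
Thus $c_k=o(1/k)$. $\square$

## 6. CONCLUSION

We constructed a smooth, strictly quasiconvex biobjective problem on which descent along nonnegative combinations of the current negative gradients fails from an open set of initial points, for all weights and step lengths. Such an example exists for monotone descent and for Zhang–Hager descent with each bound $\theta_{\max}<1$. In the monotone case, two objectives are the least possible number, and the objectives cannot all be real analytic.

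We made no attempt to reduce the dimension, and its least possible value is open. We also do not know whether the dimension must grow as $\theta_{\max}\to1$, or whether a biobjective example exists for $\theta_k\equiv1$.
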